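\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}

\title{Two increments suffice: sparse signature features for random paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visibility transformation lets signature features depend nonlinearly on absolute position, but their number grows exponentially with the level. We show that for the standard models of rough data a linear number of features per level carries all the information. Together with the initial position, an explicit family of $1+(d-1)(n-1)$ coordinates at each level $n$ determines fractional Brownian motion in $\R^d$, for every $d\ge2$ and every $H>1/4$. It also determines a large class of It\^o processes up to an explicit time change. Each coordinate is a double integral of position-dependent increments. Single integrals determine Brownian motion if and only if $d\ge4$. We also invert the Brownian signature at an algebraic rate, using only $O(dN^2)$ coordinates of its first $N$ levels.
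\end{abstract}

\section{Introduction}

A feature set for streamed data should lose no information and should be small enough to compute. The signature meets the first requirement, and the visibility transformation of Wu, Ni, Lyons and Hudson \cite{WNLH} makes it sensitive to absolute position as well as to increments. The price is an exponential number of coordinates, and \cite[Remark 2]{WNLH} points out the resulting conflict between cost and accuracy. Much of the growth comes from integrating many increments in succession, since the polynomials in the position form a comparatively small space. This suggests a question: once nonlinear functions of position are available, how many increments does a feature need?

The known uniqueness theorems give no bound. The full signature determines a path up to tree-like equivalence \cite{HL,BGLY}, and the general reconstruction methods \cite{Geng,Schell} draw on whole levels of it. For random paths the closest result is that of Le Jan and Qian \cite{LQ}, who proved that the signature determines Brownian motion almost surely. This was extended to hypoelliptic diffusions \cite{GQ}, to Gaussian processes including fractional Brownian motion with $H>1/4$ \cite{BG}, and to rough differential equations \cite{GW}. These proofs follow the path through a fine grid, using one increment for each cell visited, so the number of increments tends to infinity. At the other extreme, one increment suffices for simple planar curves of finite $p$-variation with $p<2$, through their winding numbers \cite{BNQ}.

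In this paper we prove that two increments suffice for a large class of It\^o processes (Theorem \ref{thm:ito}) and for fractional Brownian motion with any $H>1/4$ (Theorem \ref{thm:fbm}). This includes the regime $dH<1$, where the path fills open sets \cite{Pitt}. Nonlinear functions of a single coordinate are enough, so the number of signature terms needed at level $n$ falls from $d^n$ to $1+(d-1)(n-1)$. To our knowledge, no family of subexponential growth was previously known to determine even planar Brownian motion. For Brownian motion in dimensions two and three, one increment is not enough (Theorem \ref{thm:one}).

The proof uses no grid. A rapidly oscillating function of position turns the increments of the path into a new white noise. The covariance of this noise can be read from the features, and double integrals then allow us to integrate against time, although time was never recorded. The appearance of independent noise from oscillating integrands is classical \cite[Chapter XIII]{RY}, and so is the recovery of a path from its time moments. The new step is the recursion that connects the two.

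Section \ref{sec:pre} fixes notation. Section \ref{sec:sparse} introduces the sparse features and states the uniqueness theorems. Section \ref{sec:app} applies them to classification and inversion, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

\section{Preliminaries in signatures}\label{sec:pre}

Let $d\ge2$ and let $X:[0,1]\to\R^d$ be a continuous random path of one of two kinds.
\begin{itemize}
\item $X$ is a semimartingale, and integrals are Stratonovich integrals.
\item $X-X_0$ is a fractional Brownian motion with independent components and Hurst index $H\in(1/4,1)$, and integrals are taken along its canonical rough path \cite{CQ}. This rough path is the limit in probability, in $p$-variation for $p>1/H$, of the lifts of the mollified paths \cite[Chapter 15]{FV}.
\end{itemize}
The ordinary rules of calculus hold in both cases. All $\sigma$-fields are completed.

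For a word $J=j_1\cdots j_n$ in the letters $1,\dots,d$, the signature coordinate of level $n$ is
\[
S(X)^J=\int_{0<t_1<\dots<t_n<1}dX^{j_1}_{t_1}\cdots dX^{j_n}_{t_n}.
\]

\begin{definition}[\cite{WNLH}]
The \emph{visibility transformation} $\gamma(X)$ is the path in $\R^{d+1}$ that runs linearly from the origin to $(X_0,0)$, then linearly to $(X_0,1)$, and then follows $(X_t,1)$.
\end{definition}

By \cite[Theorem 5]{WNLH}, the coordinate of $S(\gamma(X))$ indexed by $(j,d+1)$ is $X_0^j$, and the coordinate indexed by $(d+1,J)$ is $S(X)^J$. Every other coordinate is a polynomial in these, by Chen's identity.

\subsection{Position and increments as features}

\begin{definition}
A \emph{feature of order $k$} is an iterated integral
\[
\int_{0<t_1<\dots<t_k<1}\alpha_1(X_{t_1})[dX_{t_1}]\cdots\alpha_k(X_{t_k})[dX_{t_k}]
\]
of smooth one-forms. The $\sigma$-field generated by $X_0$ and the features of order at most $k$ is denoted by $\G_k$.
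\end{definition}

The order counts increments and places no restriction on the dependence on position. Features are continuous in probability under locally uniform convergence of the forms and their derivatives, so polynomial forms already generate $\G_k$. For polynomial forms, the shuffle identity shows that the features are linear functionals of $S(\gamma(X))$. The features of order one make up the \emph{stochastic current} of $X$ \cite{FGGT}.

No finite order can determine all deterministic paths. By Chen's identity, the features of order at most $k$ vanish on an iterated commutator of $k+1$ loops. Our results therefore concern almost every path.

\section{The sparse visibility signature}\label{sec:sparse}

Throughout we write
\[
x=X^1-X^1_0,\qquad Y=X^2-X^2_0,
\]
and $1^a$ denotes the letter $1$ repeated $a$ times.

\begin{definition}
Let
\[
\W=\{1^a2:\ a\ge0\}\ \cup\ \{1^a\,j\,1^b\,2:\ a,b\ge0,\ 2\le j\le d\}.
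\]
The \emph{sparse visibility signature} consists of $X_0$ and the coordinates $S(X)^J$, $J\in\W$. It generates a $\sigma$-field denoted by $\G$.
\end{definition}

These are individual coordinates of $S(\gamma(X))$, and $\W$ has $1+(d-1)(n-1)$ words of length $n$. We have
\[
S(X)^{1^a2}=\int_0^1\frac{x_t^a}{a!}\,dY_t,\qquad
S(X)^{1^aj1^b2}=\iint_{s<t}\frac{x_s^a}{a!}\frac{(x_t-x_s)^b}{b!}\,dX^j_s\,dY_t .
\]
Hence $\G\subset\G_2$. Polynomial approximation also shows that, for smooth $f,g$ and $2\le j\le d$,
\begin{equation}\label{eq:obs}
\int_0^1 g(x_t)\,dY_t\quad\text{and}\quad\iint_{s<t}f(x_s)g(x_t)\,dX^j_s\,dY_t\quad\text{are $\G$-measurable.}
\end{equation}

\subsection{Recovering a clock}

For $\xi\in\{0,1,2,\dots\}$ and a weight process $F$, put
\[
B^\xi_t=\int_0^t\cos(\xi x_s)\,dY_s,\qquad Z_\xi(F)=\int_0^1F_t\,dB^\xi_t .
\]

\begin{definition}\label{def:clock}
A continuous, strictly increasing process $\tau$ with $\tau_0=0$ is a \emph{noise clock} for $X$ if there are constants $\kappa_\xi$ with the following property. For every real linear combination $F$ of the processes $\tau^k$ $(k\ge0)$, $B^\eta$ $(\eta\ge0)$ and $X^j-X^j_0$ $(1\le j\le d)$,
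\begin{equation}\label{eq:white}
\exp\big(i\kappa_\xi Z_\xi(F)\big)\longrightarrow\exp\Big(-\frac12\int_0^1F_t^2\,d\tau_t\Big)\quad\text{weakly in $L^2$ as $\xi\to\infty$.}
\end{equation}
\end{definition}

Informally, $\kappa_\xi B^\xi$ approaches an independent Brownian motion run with the clock $\tau$. Note that $\tau$ is not assumed to be observed.

\begin{theorem}\label{thm:clock}
If $\tau$ is a noise clock for $X$, then $\tau_1$ and the path $X\circ\tau^{-1}:[0,\tau_1]\to\R^d$ are $\G$-measurable.
\end{theorem}

\subsection{It\^o processes and fractional Brownian motion}

\begin{theorem}\label{thm:ito}
Let $X_t=X_0+\int_0^tb_s\,ds+M_t$, where $M$ is a continuous local martingale with $d\langle M^i,M^j\rangle=a^{ij}dt$. Suppose that, almost surely and for almost every $t$,
\[
a^{11}_ta^{22}_t-(a^{12}_t)^2>0\qquad\text{and}\qquad a^{12}_t=h_t\,a^{11}_t,
\]
where $h$ is a continuous semimartingale. Then
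\[
\tau_t=\int_0^t\Big(a^{22}_s-\frac{(a^{12}_s)^2}{a^{11}_s}\Big)ds
\]
is a noise clock. In particular, the sparse visibility signature determines $X\circ\tau^{-1}$.
\end{theorem}

No Markov property is required, and the drift may be any integrable adapted process. The theorem covers elliptic diffusions with a $C^2$ diffusion matrix. It allows arbitrarily rough positive volatilities when the first two coordinates are uncorrelated, and the other coordinates may be degenerate. Some rank condition is necessary, because the signature of a path moving on a line records only its total increment.

\begin{theorem}\label{thm:fbm}
Let $X-X_0$ be a fractional Brownian motion in $\R^d$, with $d\ge2$ and $H\in(1/4,1)$. Then $\tau_t=t$ is a noise clock. In particular, the sparse visibility signature determines $X$ together with its parametrisation.
\end{theorem}

\begin{corollary}\label{cor:all}
In Theorems \ref{thm:ito} and \ref{thm:fbm}, the $\sigma$-fields $\G$, $\G_2$ and $\sigma(S(\gamma(X)))$ coincide. If in Theorem \ref{thm:ito} we have $d\tau_t=c(X_t)\,dt$ for a deterministic Borel function $c>0$, then the parametrised path $X$ is $\G$-measurable.
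\end{corollary}

\subsection{One increment}

The next result shows that the number two cannot be lowered in general, even when arbitrary functions of all the coordinates are allowed.

\begin{theorem}\label{thm:one}
Let $X$ be a standard Brownian motion in $\R^d$, $d\ge2$. Then $X$ is $\G_1$-measurable if and only if $d\ge4$. For $d=2,3$, the signature of $X$ is not a measurable function of its stochastic current.
\end{theorem}

The obstruction is an exchange of two excursions between double points, similar to the rewiring of loop soups in \cite{Werner}. The exchange changes the path but preserves every line integral.

\section{Applications}\label{sec:app}

\subsection{Classification of paths}

\begin{corollary}\label{cor:class}
Let $X$ be as in Theorem \ref{thm:ito} or \ref{thm:fbm}, and let $\ell$ be a random label with finitely many values. The least probability of misclassifying $\ell$ from $X_0$ and $\{S(X)^J:J\in\W,\ |J|\le N\}$ decreases, as $N\to\infty$, to the least probability of misclassifying it from the entire visibility signature.
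\end{corollary}

This includes the case where each class has its own It\^o dynamics satisfying Theorem \ref{thm:ito}: one makes the label measurable at time zero.

\begin{rmk}
The words of $\W$ of length at most $N$ have $O(dN^2)$ prefixes in total. For a piecewise linear stream, Chen's identity therefore updates all of them in $O(dN^3)$ operations per observation, without forming the rest of the signature.
\end{rmk}

\subsection{Inversion of the Brownian signature}

Let $X$ be a standard Brownian motion and fix $n\ge1$. Define vectors in $\mathbb C^n$ and a Hermitian $n\times n$ matrix by
\begin{align*}
z(F)_\xi&=\frac1{\sqrt n}\int_0^1F_t\,e^{i\xi x_t}\,dY_t,\\
A_{\xi\eta}&=\frac{i}{2n}\iint_{s<t}\big(e^{-i\eta x_s}e^{i\xi x_t}-e^{i\xi x_s}e^{-i\eta x_t}\big)\,dY_s\,dY_t,
\end{align*}
for $1\le\xi,\eta\le n$. By \eqref{eq:obs}, $A$, $z(1)$ and $z(X^j)$ are $\G$-measurable. Fix a real $\chi\in C_c^\infty((-1,1))$ with $\chi(0)=1$. For odd $m\in\mathbb Z$ set
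\[
\chi_m(\lambda)=\chi\Big(5m^2\Big(\lambda-\frac1{\pi m}\Big)\Big),\qquad v_m=\frac{i\pi m}{2}\,\chi_m(A)\,z(1).
\]
With $\langle u,v\rangle=\sum_\xi u_\xi\bar v_\xi$, the reconstruction is
\[
\widehat X^j_t=\operatorname{Re}\sum_{m\text{ odd},\ |m|\le n^{1/8}}\langle z(X^j),v_m\rangle\,e^{i\pi mt}.
\]

\begin{theorem}\label{thm:inv}
We have $\E\|X-\widehat X\|_{L^2[0,1]}\le C_d\,n^{-1/16}$.

Now take $n=\lfloor N/\log^2N\rfloor$, and replace each $e^{\pm i\xi x}$ in $z$ and $A$ by its Taylor polynomial of degree $\lfloor N/2\rfloor-1$. The resulting estimator depends only on the $N+(d-1)N(N-1)/2$ coordinates $S(X)^J$ with $J\in\W$ and $|J|\le N$. Its $L^2[0,1]$ error is $O(n^{-1/16})$ in probability as $N\to\infty$.
\end{theorem}

Thus accuracy $\varepsilon$ is reached with polynomially many coordinates in $1/\varepsilon$, by diagonalising a single matrix.

\section{Conclusion}\label{sec:con}

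For the random paths considered here, nonlinear dependence on position and two increments carry all the information in the signature, so a linear number of coordinates per level suffices. Several questions remain open. We have not optimised the exponent in Theorem \ref{thm:inv}, and that theorem assumes exact data. Our results do not cover hypoelliptic diffusions with noise of rank one, or general equations driven by fractional Brownian motion. For $H\ne1/2$ we have not determined when one increment suffices.

\section*{Appendix}

The letter $C$ denotes a constant that may change from line to line. Recall that random vectors $U_\xi$ converge \emph{stably} to $U$, defined on an extension of the probability space, if $(U_\xi,V)\to(U,V)$ in law for every random vector $V$ on the original space.

\begin{proof}[Proof of Theorem \ref{thm:clock}]
Call a linear combination $F$ as in Definition \ref{def:clock} \emph{observable} if $Z_\xi(F)$ is $\G$-measurable for every $\xi$. The observable weights form a vector space. By \eqref{eq:obs} it contains $1$, every $B^\eta$, and every $X^j-X^j_0$.

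The subspace $L^2(\G)$ is weakly closed. So for observable $F$ the limit in \eqref{eq:white} is $\G$-measurable. Taking logarithms and polarising, we obtain
\begin{equation}\label{eq:pair}
\int_0^1F_tG_t\,d\tau_t\ \text{ is $\G$-measurable whenever $F$ and $G$ are observable.}
\end{equation}
In particular $\tau_1$ is $\G$-measurable. Suppose that $\tau^k$ is observable. Integration by parts gives, for every $\eta$,
\[
Z_\eta(\tau^{k+1})=\tau_1^{k+1}\,Z_\eta(1)-(k+1)\int_0^1\tau_t^k\,B^\eta_t\,d\tau_t .
\]
The right side is $\G$-measurable by \eqref{eq:pair}. By induction, every power of $\tau$ is observable. Applying \eqref{eq:pair} once more shows that
\[
\int_0^1u^k\big(X^j_{\tau^{-1}(u\tau_1)}-X^j_0\big)\,du=\tau_1^{-k-1}\int_0^1\tau_t^k\,(X_t^j-X^j_0)\,d\tau_t
\]
is $\G$-measurable for all $j$ and $k$. These moments give the Legendre coefficients of the continuous path $u\mapsto X_{\tau^{-1}(u\tau_1)}$, and so determine it measurably.
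\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ito}]
In this proof Stratonovich integrals carry the symbol $\circ$, and all others are It\^o integrals. We prove \eqref{eq:white} with $\kappa_\xi=\sqrt2$ for every continuous semimartingale $F$.

By the occupation times formula, the image of $a^{11}_tdt$ under $x$ is absolutely continuous. Since $a^{11}>0$ almost everywhere, the same holds for $\phi_tdt$ with any integrable $\phi$. The Riemann--Lebesgue lemma therefore gives, almost surely,
\begin{equation}\label{eq:RL}
\int_0^te^{i\xi x_s}\phi_s\,ds\longrightarrow0\qquad\text{for every $t$ and every }\phi\in L^1[0,1].
\end{equation}

Put $L=M^2-\int h\,dM^1$. Then $\langle L,x\rangle=0$ and $\langle L\rangle=\tau$. Moreover
\[
Y=L+V+\int h\circ dx,\qquad V=\int(b^2-hb^1)\,dt-\tfrac12\langle h,x\rangle .
\]
By the Kunita--Watanabe inequality, $V$ and every bracket involving $x$ or $L$ are absolutely continuous.

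We use $\cos(\xi x)\circ dx=\xi^{-1}d\sin(\xi x)$, integrate by parts, and convert to It\^o form. Because $\langle L,x\rangle=0$, no term of order $\xi$ appears, and
\begin{align*}
Z_\xi(F)={}&\int_0^1F\cos(\xi x)\,dL
+\int_0^1\cos(\xi x)\Big(F\,dV+\tfrac12d\langle F,L\rangle-\tfrac12d\langle Fh,x\rangle\Big)\\
&+\frac1\xi\Big(F_1h_1\sin(\xi x_1)-\int_0^1\sin(\xi x)\,d(Fh)\Big).
\end{align*}
The second term tends to zero by \eqref{eq:RL}. The third tends to zero in probability, as the expression in parentheses is bounded in probability.

Let $R^\xi=\sqrt2\int_0^\cdot F\cos(\xi x)\,dL$. By \eqref{eq:RL}, for each $t$ and each bounded martingale $U$, almost surely
\begin{align*}
\langle R^\xi\rangle_t&=\int_0^tF^2(1+\cos2\xi x)\,d\tau\longrightarrow\int_0^tF^2\,d\tau,\\
\langle R^\xi,U\rangle_t&=\sqrt2\int_0^tF\cos(\xi x)\,d\langle L,U\rangle\longrightarrow0 .
\end{align*}
The stable limit theorem for continuous local martingales \cite[Theorem IX.7.3]{JS} states that under these two conditions $R^\xi_1$ converges stably to $(\int_0^1F^2d\tau)^{1/2}\mathcal N$, where $\mathcal N$ is an independent standard Gaussian. This gives \eqref{eq:white}.
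\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fbm}]
The case $H=1/2$ follows from Theorem \ref{thm:ito}, so let $H\ne1/2$. We may assume that $X_0=0$, that $X$ is defined for all real times, and that it generates the underlying $\sigma$-field. Let $\mathcal X$ be generated by the coordinates other than $Y$.

\medskip\noindent\emph{Step 1: Wiener integrals.}
Write $\hat u(\omega)=\int e^{-i\omega t}u_t\,dt$. The map $1_{[0,t]}\mapsto Y_t$ extends to an isonormal process $\I_1$ on the Hilbert space $\HH$ with norm
\[
\|u\|^2=c_H\int_\R|\hat u(\omega)|^2|\omega|^{1-2H}\,d\omega .
\]
Let $\I_2$ be the double Wiener integral, so that $\E\,\I_2(k)^2\le2\|k\|^2_{\HH\otimes\HH}$ \cite{Nualart}. We apply both integrals to $\mathcal X$-measurable kernels by conditioning on $\mathcal X$.

For $H>1/2$, $\|u\|^2$ is a positive multiple of $\iint u_su_t|t-s|^{2H-2}ds\,dt$. For $H<1/2$,
\begin{equation}\label{eq:gag}
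\|u\|^2=c_H'\iint_{\R^2}|u_t-u_s|^2|t-s|^{2H-2}\,ds\,dt .
\end{equation}
For $\HH$-valued $u$, this formula gives the norm of $\HH\otimes\HH$.

When $H<1/2$, fix $\beta\in(\frac12-H,H)$, which is possible because $H>1/4$. Formula \eqref{eq:gag} gives two estimates, for scalar or $\HH$-valued $D$, intervals $I\subset[0,1]$, and scalar $u$ with $|u|\le1$:
\begin{equation}\label{eq:prod}
\|D1_I\|\le C\|D\|_{C^\beta(I)}|I|^H,\qquad \|uD\|\le\sup_t|D_t|\,\|u\|+\|D\| .
\end{equation}

Let $X^\delta=\rho_\delta*X$, where $\rho_\delta$ is a smooth, even, compactly supported mollifier at scale $\delta$. Let $u$ be a smooth function of time and of the coordinates other than $Y$, and let $u^\delta$ be the same function evaluated along $X^\delta$. Then
\[
\int_Iu^\delta\,dY^\delta=\I_1\big(\rho_\delta*(u^\delta1_I)\big).
\]
The argument of $\I_1$ tends to $u1_I$ in $\HH$, by \eqref{eq:prod} if $H<1/2$ and by uniform convergence if $H>1/2$. Hence $\int_Iu\,dY=\I_1(u1_I)$.

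\medskip\noindent\emph{Step 2: deterministic weights.}
Let $F$ be deterministic, piecewise polynomial, and zero outside $[0,1]$. Put
\[
u_\xi=F\cos(\xi x),\qquad\varepsilon=\xi^{-1/H},\qquad
\nu_\xi(d\omega)=\frac1{2\pi\varepsilon}|\hat u_\xi(\omega/\varepsilon)|^2\,d\omega .
\]
Then $\|u_\xi\|^2=2\pi c_H\,\xi^{1/H-2}\int|\omega|^{1-2H}\nu_\xi(d\omega)$.

Fix $v\in\R$ and let $\Delta_t=\xi(x_{t+\varepsilon v}-x_t)$, a centred Gaussian of variance $|v|^{2H}$. By Plancherel's theorem,
\[
\int e^{iv\omega}\nu_\xi(d\omega)=\frac12\int F_tF_{t+\varepsilon v}\big[\cos\Delta_t+\cos(2\xi x_t+\Delta_t)\big]\,dt .
\]
For distinct $t,t'\in(0,1)$, the covariance of $\Delta_t$ and $\Delta_{t'}$ is $O(\xi^2\varepsilon^2)$, which tends to zero. The variances of $2\xi(x_t\pm x_{t'})+\Delta_t\pm\Delta_{t'}$ tend to infinity. By dominated convergence, the displayed integral tends in $L^2$ to $\frac12e^{-|v|^{2H}/2}\int F^2$.

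Let $p$ be the symmetric $2H$-stable density with Fourier transform $e^{-|v|^{2H}/2}$. Since $\nu_\xi$ has mass at most $\int F^2$, Fourier inversion gives
\begin{equation}\label{eq:test}
\int\psi\,d\nu_\xi\longrightarrow\frac12\int F^2\int\psi\,p\quad\text{in $L^1$, for every }\psi\in C_c^\infty(\R).
\end{equation}

We next extend \eqref{eq:test} to $\psi=|\omega|^{1-2H}$. Let $m_\varepsilon(d\omega)=(2\pi\varepsilon)^{-1}|\hat F(\omega/\varepsilon)|^2d\omega$, which has mass $\int F^2$. If the cosine in $u_\xi$ is replaced by $e^{\pm i\xi x}$, the mean of the resulting measure is $p*m_\varepsilon$, as one sees by taking Fourier transforms. By convexity, $\E\nu_\xi\le p*m_\varepsilon$. This has two consequences.
\begin{itemize}
\item The density of $\E\nu_\xi$ is at most $\|p\|_\infty\int F^2$. This controls the weight $|\omega|^{1-2H}$ near zero.
\item If $H<1/2$ and $1-2H<r<2H$, the $r$th absolute moment of $\E\nu_\xi$ is bounded for $\xi\ge1$. Indeed, $p$ has such a moment, $r<1$, and $\hat F(\omega)=O(1/|\omega|)$.
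\end{itemize}
For $H>1/2$ the weight tends to zero at infinity, so no moment is needed. Thus \eqref{eq:test} holds for $\psi=|\omega|^{1-2H}$ in both cases.

Choose $\kappa_\xi=C_H\,\xi^{1-1/(2H)}$, with $C_H$ independent of $F$, so that
\begin{equation}\label{eq:norm}
\kappa_\xi^2\|u_\xi\|^2\longrightarrow\int F^2\quad\text{in }L^1 .
\end{equation}
For $H>1/2$, the bounds on mass and density also give
\begin{equation}\label{eq:unif}
\kappa_\xi^2\,\E\|u_\xi\|^2\le C\int F^2\quad\text{uniformly in $F$ and $\xi$.}
\end{equation}
For every $H$, the density bound shows that the part of $\kappa_\xi^2\|u_\xi\|^2$ coming from a fixed bounded set of frequencies tends to zero in $L^1$. Splitting into low and high frequencies and using Cauchy--Schwarz, we get for every random function $g\in\HH$
\begin{equation}\label{eq:weak}
\kappa_\xi\int|\hat g|\,|\hat u_\xi|\,|\omega|^{1-2H}\,d\omega\longrightarrow0\quad\text{in probability.}
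\end{equation}

Now let $\Phi$ be bounded and $\mathcal X$-measurable, and let $g$ be a deterministic step function. By \eqref{eq:norm} and \eqref{eq:weak},
\[
\E\big[\Phi\,e^{i\I_1(g)}e^{i\kappa_\xi Z_\xi(F)}\big]
=\E\big[\Phi\,e^{-\|g+\kappa_\xi u_\xi\|^2/2}\big]
\longrightarrow\E\big[\Phi\,e^{i\I_1(g)}\big]\,e^{-\frac12\int F^2}.
\]
The variables $\Phi e^{i\I_1(g)}$ span a dense subspace of $L^2$, so \eqref{eq:white} holds for $F$. By linearity, any finite family of the $\kappa_\xi Z_\xi(F)$ converges stably to an independent centred Gaussian vector with covariances $\int FF'$. Stable convergence permits random coefficients. Hence \eqref{eq:white} holds for weights of the form
\[
F=P+\sum_IG_I1_I,\qquad Z_\xi(F):=Z_\xi(P)+\sum_IG_I\,Z_\xi(1_I),
\]
where $P$ is a polynomial, $I$ runs over finitely many intervals, and the $G_I$ are arbitrary random variables.

\medskip\noindent\emph{Step 3: random weights.}
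Let $G$ be some $B^\eta$, or some $X^j$ with $j\ne2$; note that $B^0=Y$. Let $G^n$ be the left-endpoint step approximation of $G$ on the dyadic intervals of length $2^{-n}$, and put
\[
R_{n,\xi}=\kappa_\xi\big(Z_\xi(G)-Z_\xi(G^n)\big).
\]
Since $G^n\to G$ uniformly, the theorem follows from Step 2 once we show that
\begin{equation}\label{eq:rem}
\lim_{n\to\infty}\limsup_{\xi\to\infty}\mathbb P(|R_{n,\xi}|>\lambda)=0\qquad\text{for every }\lambda>0 .
\end{equation}

Suppose first that $H>1/2$. Positivity of the kernel $|t-s|^{2H-2}$ gives $\E|G_t-G_s|^2\le|t-s|^{2H}$. The Young integral $Z_\xi(G)$ is the limit of $Z_\xi(G^k)$. Each difference $Z_\xi(G^{k+1})-Z_\xi(G^k)$ is a sum of $2^k$ products of an increment of $G$ and an increment of $B^\xi$, over intervals of length $2^{-k-1}$. By \eqref{eq:unif} and Cauchy--Schwarz,
\[
\E|R_{n,\xi}|\le C\sum_{k\ge n}2^{k}\,2^{-kH}\,2^{-k/2}.
\]
This proves \eqref{eq:rem}.

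Suppose now that $H<1/2$, so that $\kappa_\xi\to0$. Put $u=\cos(\xi x)1_{[0,1]}$. If $G=X^j$ with $j\ne2$, then $R_{n,\xi}=\kappa_\xi\I_1(uD)$, where $D=(G-G^n)1_{[0,1]}$. By \eqref{eq:prod}, its conditional standard deviation is at most
\begin{equation}\label{eq:sd}
\sup_t|D_t|\;\kappa_\xi\|u\|+\kappa_\xi\|D\| .
\end{equation}
By \eqref{eq:norm}, this tends in probability to $\sup_t|D_t|$ as $\xi\to\infty$. The latter tends to zero with the mesh, which proves \eqref{eq:rem} in this case.

Finally let $G=B^\eta$ and $g=\cos(\eta x)$. For a dyadic interval $I$ put $k_I(s,t)=g_su_t1_{\{s<t,\ s,t\in I\}}$. We claim that
\begin{equation}\label{eq:trace}
\iint_{s<t,\ s,t\in I}g_su_t\,dY_s\,dY_t=\I_2(k_I)+\theta_I,\qquad
|\theta_I|\le C\int|\widehat{g1_I}|\,|\widehat{u1_I}|\,|\omega|^{1-2H}d\omega .
\end{equation}
To prove this, evaluate the left side along $X^\delta$. The product formula for Wiener integrals writes it as
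\[
\I_2\big(\rho_\delta^{\otimes2}*k_I^\delta\big)+\int_0^\infty r_\delta(v)\,\Gamma_\delta(v)\,dv,
\]
where
\[
r_\delta(v)=\E\big[\dot Y^\delta_0\dot Y^\delta_v\big],\qquad
\Gamma_\delta(v)=\int(g^\delta1_I)_{t-v}\,(u^\delta1_I)_t\,dt .
\]
Scaling gives $|r_\delta(v)|\le C|v|^{2H-2}$ uniformly in $\delta$. The function $r_\delta$ is even and integrable, and its Fourier transform vanishes at zero, so $\int_0^\infty r_\delta=0$. We may therefore replace $\Gamma_\delta(v)$ by $\Gamma_\delta(v)-\Gamma_\delta(0)$. Plancherel's theorem and the identity
\[
\int_0^\infty|e^{i\omega v}-1|\,v^{2H-2}\,dv=C|\omega|^{1-2H}
\]
then give the bound in \eqref{eq:trace} with $g^\delta,u^\delta$ in place of $g,u$.

By \eqref{eq:prod}, the map $t\mapsto g1_{[\inf I,t]}\in\HH$ is $H$-H\"older on $I$. A second use of \eqref{eq:prod} gives $\|k_I\|\le C\|g\|_{C^\beta(I)}\|u\|_{C^\beta(I)}$. This bilinear estimate shows that $k_I^\delta\to k_I$ in $\HH\otimes\HH$. Letting $\delta\to0$ proves \eqref{eq:trace}.

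Summing over $I$, we obtain
\[
R_{n,\xi}=\kappa_\xi\I_2(uD)+\kappa_\xi\sum_I\theta_I,\qquad D_t=g1_{[\inf I,t]}\in\HH\ \text{ for }t\in I .
\]
For fixed $n$, the second term tends to zero in probability by \eqref{eq:weak}. The conditional standard deviation of the first is at most $\sqrt2$ times \eqref{eq:sd}. Here $\|D\|<\infty$ and $\sup_t|D_t|\le C\|g\|_{C^\beta[0,1]}2^{-nH}$, by \eqref{eq:prod}. This proves \eqref{eq:rem}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:all} and \ref{cor:class}]
We have already seen that $\G\subset\G_2\subset\sigma(S(\gamma(X)))$. Stratonovich integrals are invariant under continuous adapted time changes, so in both theorems the signature is a measurable function of $X\circ\tau^{-1}$. Theorem \ref{thm:clock} then gives the reverse inclusion. If $d\tau=c(X)\,dt$, then $\tau^{-1}(u)=\int_0^udv/c(X_{\tau^{-1}(v)})$, which recovers the parametrisation.

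The least error of a classifier measurable with respect to a $\sigma$-field $\mathcal A$ is $1-\E\max_l\mathbb P(\ell=l\mid\mathcal A)$. Corollary \ref{cor:class} therefore follows from martingale convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{The case $d\ge4$.} The proof of Theorem \ref{thm:ito} gives \eqref{eq:white} for $F=\phi(X)$ with $\phi$ smooth. For such $F$, $Z_\xi(F)$ is a feature of order one. Taking weak limits and polarising shows that $\int_0^1\phi(X_t)\,dt$ is $\G_1$-measurable. Hence so is the occupation measure of $X$.

Almost surely $X$ is injective \cite{DEK}. An injective path from the origin is determined by its occupation measure: the support is the arc, and the mass of an initial subarc is the time taken to traverse it. The inverse map is Borel by the Lusin--Souslin theorem.

\medskip\noindent\emph{The case $d\in\{2,3\}$.} We work on Wiener space with measure $\mathbb P$. Let $D$ be the set of $s\in\R^4$ for which $s_1$, $s_2-s_1$, $s_3-s_2$ and $s_4-s_3$ all lie in $(0.19,0.21)$. Put
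\[
V_s=(X_{s_3}-X_{s_1},\ X_{s_4}-X_{s_2})\in\R^{2d}.
\]
Let $q_s$ be the density of $V_s$, and let $\mathbb P_s$ be the Gaussian law of $X$ conditioned on $V_s=0$. Let $\varphi_\varepsilon$ be the centred Gaussian density on $\R^{2d}$ with covariance $\varepsilon$ times the identity. Gaussian conditioning gives the weak convergence
\[
Q_\varepsilon:=\varphi_\varepsilon(V_s)\,ds\,d\mathbb P\ \longrightarrow\ Q:=q_s(0)\,ds\,d\mathbb P_s
\]
on $D\times C[0,1]^d$. The measure $Q$ is finite and nonzero.

Let $X'$ be obtained from $X$ by exchanging its blocks of increments over $[s_1,s_2]$ and $[s_3,s_4]$. The new block endpoints are
\[
s'=(s_1,\ s_1+s_4-s_3,\ s_1+s_4-s_2,\ s_4)\in D .
\]
The map $(s,X)\mapsto(s',X')$ is continuous, preserves $ds\,d\mathbb P$, and interchanges the two components of $V_s$. It therefore preserves every $Q_\varepsilon$, and hence $Q$.

We show that the path marginal of $Q$ is absolutely continuous with respect to $\mathbb P$, by the second moment method used for intersection local times \cite{GHR}. For $s,u\in D$, both $s_i$ and $u_i$ lie in the window $[i/5-0.04,\,i/5+0.04]$, and the four windows are separated by gaps. In each spatial coordinate, the two components of $V_u-V_s$ depend only on increments inside the windows. They are independent, with variances
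\[
\sigma_1=|s_1-u_1|+|s_3-u_3|,\qquad\sigma_2=|s_2-u_2|+|s_4-u_4| .
\]
Given all increments inside the windows, the covariance of $V_s$ is bounded below, because of the increments across the three gaps. So the joint density of $(V_s,V_u)$ is at most $C(\sigma_1\sigma_2)^{-d/2}$, and
\[
\E\Big(\int_D\varphi_\varepsilon(V_s)\,ds\Big)^2\le C\Big(\int_{[-1,1]^2}\frac{da\,db}{(|a|+|b|)^{d/2}}\Big)^2<\infty
\]
for $d\le3$, uniformly in $\varepsilon$. It follows that $|\int\Phi(X)\,dQ|\le C\|\Phi\|_{L^2(\mathbb P)}$ for bounded continuous $\Phi$. This proves absolute continuity.

Let $\mathcal J(X)$ be the countable family of line integrals of monomial one-forms, defined as limits along dyadic polygonal approximations. These limits exist $\mathbb P$-almost surely and generate $\G_1$. By absolute continuity and invariance, they exist $Q$-almost everywhere for both $X$ and $X'$.

Under $\mathbb P_s$, and given the values at the times $s_i$, the path is a concatenation of four Brownian bridges and a final Brownian piece. Each line integral is therefore the sum of the Stratonovich integrals over the five pieces. Since $X_{s_1}=X_{s_3}$ and $X_{s_2}=X_{s_4}$, the path $X'$ consists of the same five pieces, at the same positions in space, in a different order. Thus $\mathcal J(X')=\mathcal J(X)$ holds $Q$-almost everywhere. On the other hand, $X'\ne X$ almost everywhere, because their difference at time $s_1+0.1$ is a nondegenerate Gaussian under $\mathbb P_s$.

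Suppose that $X=\Psi(\mathcal J(X))$ holds $\mathbb P$-almost surely for some Borel map $\Psi$. Then $Q$-almost everywhere
\[
X=\Psi(\mathcal J(X))=\Psi(\mathcal J(X'))=X',
\]
a contradiction. The assertion about the signature follows from Theorem \ref{thm:fbm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
We regard all coordinates other than $Y$ as known at time zero, and write $\I_q$ for the multiple Wiener integrals with respect to $Y$. Let $K(y)=n^{-1}\sum_{\eta=1}^ne^{i\eta y}$. Then $K(0)=1$, $|K|\le1$, and
\begin{equation}\label{eq:K}
\E|K(x_t-x_s)|^2\le\frac1n\sum_{l\in\mathbb Z}e^{-l^2|t-s|/2}\le\frac{C}{n\sqrt{|t-s|}} .
\end{equation}

Let $T$ be the self-adjoint operator on $L^2[0,1]$ with kernel $k(t,s)=\frac i2\operatorname{sgn}(t-s)$. The functions $e_m(t)=e^{i\pi mt}$, $m$ odd, form an orthonormal basis with $Te_m=e_m/(\pi m)$. The other eigenvalues lie at distance more than $1/(5m^2)$ from $1/(\pi m)$, and $\int_0^1\bar e_m=2/(i\pi m)$. Hence
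\begin{equation}\label{eq:filter}
\tfrac{i\pi m}{2}\,\chi_m(T)1=e_m .
\end{equation}

\medskip\noindent\emph{Step 1: $A$ acts like $T$.}
The two Stratonovich corrections in $A$ cancel, so $A_{\xi\eta}=n^{-1}\I_2\big(k(t,s)e^{i\xi x_t}e^{-i\eta x_s}\big)$. For deterministic $F\in L^2[0,1]$, the product formula gives
\begin{align*}
\sqrt n\,\big(Az(F)-z(TF)\big)_\xi={}&\I_3\big(k(t,s)\,e^{i\xi x_t}K(x_u-x_s)F_u\big)\\
&+\I_1\Big(\int_0^1k(t,\cdot)\,e^{i\xi x_t}K(x_t-x_\cdot)F_t\,dt\Big).
\end{align*}
Here the contraction $u=s$ has produced $z(TF)$, because $K(0)=1$. By \eqref{eq:K}, both remaining terms have second moment at most $C\|F\|_2^2/n$. Thus
\[
\E|Az(F)-z(TF)|^2\le C\|F\|_2^2/n .
\]
Duhamel's formula reads
\[
e^{irA}z(F)-z(e^{irT}F)=i\int_0^re^{i(r-u)A}\big(Az(e^{iuT}F)-z(Te^{iuT}F)\big)\,du .
\]
Both exponentials are unitary, so the left side has $L^2(\mathbb P)$ norm at most $C|r|\,\|F\|_2\,n^{-1/2}$. We can write $\chi_m(\lambda)=\int\phi_m(r)e^{ir\lambda}dr$ with $\int|r\phi_m(r)|\,dr\le Cm^2$. Integrating against $\phi_m$ and using \eqref{eq:filter}, we get
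\begin{equation}\label{eq:vm}
\E|v_m-z(e_m)|^2\le Cm^6/n .
\end{equation}

\medskip\noindent\emph{Step 2: $z$ nearly preserves inner products.}
Let $G=X^j$, and let $z^0(G)$ be the It\^o version of $z(G)$. The two differ only for $j=2$, and then
\[
\E|z(G)-z^0(G)|^2=\frac1{4n}\sum_{\xi=1}^n\E\Big|\int_0^1e^{i\xi x_t}dt\Big|^2\le\frac Cn .
\]
It\^o's product rule gives, with It\^o integrals throughout,
\[
\langle z^0(G),z(e_m)\rangle-\int_0^1G\,\bar e_m\,dt=\int_0^1\big(G_tU_t+\bar e_m(t)\,U'_t\big)\,dY_t,
\]
where
\[
U_t=\int_0^t\bar e_m(s)K(x_t-x_s)\,dY_s,\qquad U'_t=\int_0^tG_sK(x_s-x_t)\,dY_s .
\]
Given $x$, the variable $U_t$ is Gaussian, so $\E|U_t|^4\le C/n$ by \eqref{eq:K} and $|K|\le1$. It\^o's isometry, Cauchy--Schwarz and \eqref{eq:K} give $\E|U'_t|^2\le Cn^{-1/2}$. The displayed difference therefore has second moment at most $Cn^{-1/2}$.

\medskip\noindent\emph{Step 3: the error.}
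Put $\mu=n^{1/8}$. We have $\E|z(G)|^2\le C$ and $\E|z(e_m)|^2=1$, and integration by parts gives $\E|\int G\bar e_m|^2\le C/m^2$. Parseval's identity, Cauchy--Schwarz, \eqref{eq:vm} and Step 2 now yield
\[
\E\|X^j-\widehat X^j\|_{L^2[0,1]}\le C\Big(\mu^{-1/2}+(\mu^7/n)^{1/2}+(\mu\,n^{-1/2})^{1/2}\Big)\le Cn^{-1/16}.
\]

\medskip\noindent\emph{Step 4: truncation.}
Let $q=\lfloor N/2\rfloor$. After the Taylor replacement, the entries of $A$, $z(1)$ and $z(X^j)$ are linear combinations of the $S(X)^J$ with $J\in\W$ and $|J|\le N$. The modified matrix $A'$ is still Hermitian.

The event $\{\sup_t|x_t|\le\log N\}$ is independent of $Y$, and its probability tends to one. On this event each Taylor remainder is at most $(n\log N)^q/q!\le e^{-N}$ for large $N$. By It\^o's isometry, the matrix and the vectors change by $O(ne^{-N})$ in probability. The Fourier representation of $\chi_m$ gives $\|\chi_m(A)-\chi_m(A')\|\le Cm^2\|A-A'\|$. Hence $\widehat X$ changes by $O(e^{-N/2})$ in probability, which completes the proof.
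\end{proof}

\end{document}
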